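\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\operatorname{E}}
\newcommand{\by}{\bar y}
\newcommand{\hm}{\hat\mu}

\begin{document}
\begin{frontmatter}
\title{Minimax shrinkage of a mean vector towards a target when the dimension exceeds the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The optimal linear shrinkage estimator of Bodnar, Okhrin and Parolya combines the sample mean with a multiple of a target vector. With oracle intensities its Mahalanobis risk tends to $cs/(c+s)$, where $c=\lim p/n$ and $s$ is the squared Mahalanobis distance from the mean to the line spanned by the target. We determine what can be guaranteed without the oracle when $c>1$, the data are normal and the covariance matrix is unknown. The minimax risk converges to an explicit function $r_c(s)$, which lies strictly between $cs/(c+s)$ and $c$. A single bona fide estimator, built from nested regressions, attains $r_c(s)$ for all $s$ and dominates the sample mean for all large $n$. When the target is a point instead of a line, the oracle risk can be attained at any one prescribed distance but not at two. In that case we give a necessary and sufficient condition for a risk curve to be attainable.
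\end{abstract}
\end{frontmatter}

\section{Introduction}

Mean vectors often have to be estimated from fewer observations than there are variables, with little knowledge of the dependence between the variables. For $n>p\ge3$, James and Stein \cite{JS} improved on the sample mean $\by$ under the Mahalanobis loss by using the inverse of the sample covariance matrix $S$. Ch\'etelat and Wells \cite{CW} obtained an improvement for $p>n$ from the Moore--Penrose inverse $S^+$; see \cite{FN} for a correction to their proof and \cite{TK} for matrix means. Wang et al.\ \cite{W} proposed shrinkage towards a multiple of the vector of ones.

Bodnar, Okhrin and Parolya \cite{BOP} studied $\alpha\by+\beta\mu_0$ for a general target $\mu_0$ as $p/n\to c$, with no upper bound on the eigenvalues of the covariance matrix $\Sigma$. Their limiting optimal intensities give the risk $cs/(c+s)$, where $s$ is the squared Mahalanobis distance from the mean to the line $\mathbb R\mu_0$. This is also Pinsker's minimax bound for known $\Sigma$ \cite{P}. For $c<1$ they estimate the intensities consistently. For $c>1$ their estimators involve a generalized inverse which depends on $\Sigma$. They replace it by $S^+$ and point out that optimality is then lost. The two inverses were later shown to behave very differently \cite{BP}. This leaves a basic question: when $c>1$, what is the smallest risk that a feasible estimator can guarantee at distance $s$ from the target?

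We answer this question for normal data. The minimax risk around the line $\mathbb R\mu_0$ has an explicit limit $r_c(s)$, and one estimator attains it for all $s$. If the target is the point $\mu_0$, no estimator is best for all $s$, and we describe all attainable risk curves. Both lower bounds apply to arbitrary estimators. To our knowledge, the earlier literature for $p>n$ gives domination results and optimal rules within parametric families, but no such bounds. The estimators of \cite{BOP,CW,W} turn out to guarantee asymptotically no gain over $\by$ at any distance.

Several ingredients have a history. Weighting the columns of a Cholesky factor goes back to the covariance estimator in \cite{JS}; see \cite{T} for the singular case. Our estimator is a mixture of control variate estimators \cite{LW}. Matching a linear rule with a least favorable normal prior is Pinsker's method, which Dicker \cite{D} used in high-dimensional regression. Normal priors as substitutes for invariant measures are reviewed in \cite{MS}. Trade-offs between risks at two parameter values were studied by Brown and Low \cite{BL}. Gaucher et al.\ \cite{G} use, in private estimation, the fact that the Mahalanobis loss penalizes directions not seen in the sample. Finally, in regression the signal strength can be estimated with $n<p$ if the condition number is bounded \cite{KV}. Our lower bounds let it grow.

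Section~\ref{sec:2} gives the minimax risk and Section~\ref{sec:3} the estimator which attains it. Section~\ref{sec:4} treats a point target. Existing methods are examined in Section~\ref{sec:5}, and Section~\ref{sec:6} concludes. All proofs are in the Appendix.

\section{Minimax risk around the target\label{sec:2}}

Let $y_1,\dots,y_n$ be independent $\mathcal N_p(\mu,\Sigma)$ vectors, with sample mean $\by$ and $S=n^{-1}\sum_i(y_i-\by)(y_i-\by)^\top$. We assume that $p/n\to c\in(1,\infty)$. The loss and the risk of an estimator $\hm$ are
\[
\mathcal L=(\hm-\mu)^\top\Sigma^{-1}(\hm-\mu),\qquad R(\hm;\mu,\Sigma)=\E\mathcal L ,
\]
so that $\by$ has risk $p/n$. For a nonrandom target $\mu_0\ne0$ put
\[
s(\mu,\Sigma)=\min_{\beta}\,(\mu-\beta\mu_0)^\top\Sigma^{-1}(\mu-\beta\mu_0)
=\mu^\top\Sigma^{-1}\mu-\frac{(\mu_0^\top\Sigma^{-1}\mu)^2}{\mu_0^\top\Sigma^{-1}\mu_0}.
\]
This is the quantity $s$ in Theorem 4 of \cite{BOP}, and the oracle intensity found there is $\alpha^*=s/(c+s)$. Given $\kappa_n\in[1,\infty]$, the worst-case risk is
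\[
\mathcal R_n(\hm,s)=\sup\{R(\hm;\mu,\Sigma):\ s(\mu,\Sigma)\le s,\ I\preceq\Sigma\preceq\kappa_nI\}.
\]
The choice $\kappa_n=\infty$ corresponds to Assumption (A1) of \cite{BOP}.

For $t\in[0,1]$ define
\[
L(t)=1+c-2t,\qquad \ell(t)=\frac12\ln\frac{L(t)}{c-1},\qquad
\varphi(t)=\ell(t)-\frac{1-t}{L(t)}=\int_t^1\frac{2(1-u)}{L(u)^2}\,du .
\]
For $s\ge0$ let $\tau$ be the unique root in $[0,1)$ of
\begin{equation}\label{tau}
\tau(s+\tau)=sL(\tau)\ell(\tau),
\end{equation}
and set
\begin{equation}\label{rc}
r_c(s)=\frac{s\{c(1+s)+(1-\tau)^2\}}{(s+\tau)^2}\quad(s>0),\qquad r_c(0)=\frac1{\ell(0)}.
\end{equation}

\begin{theorem}\label{th1}
Let $p/n\to c>1$ and $\kappa_n/n\to\infty$. Then, for every $s\ge0$,
\[
\lim_{n\to\infty}\ \inf_{\hm}\ \mathcal R_n(\hm,s)=r_c(s),
\]
where the infimum is over all estimators, including those which use $s$ and $\kappa_n$.
\end{theorem}

The function $r_c$ is continuous and nondecreasing, and $cs/(c+s)<r_c(s)<c$. The first inequality is immediate from \eqref{rc} and $\tau<1$; the other properties are verified in the proof of Theorem~\ref{th2}. Table~\ref{tab} gives some values.

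\begin{table}[h]
\caption{The minimax risk $r_c(s)$, evaluated from \eqref{rc}, with the oracle risk $cs/(c+s)$ in parentheses.\label{tab}}
\centering
\begin{tabular}{lccc}\toprule
 & $s=0$ & $s=0.25$ & $s=1$\\\midrule
$c=1.1$ & 0.66 (0) & 0.78 (0.20) & 0.91 (0.52)\\
$c=1.5$ & 1.24 (0) & 1.32 (0.21) & 1.40 (0.60)\\
$c=2.0$ & 1.82 (0) & 1.88 (0.22) & 1.94 (0.67)\\\bottomrule
\end{tabular}
\end{table}

\begin{remark}
{\rm The order of $\kappa_n$ in Theorem~\ref{th1} is sharp at $s=0$. If $\mu\in\mathbb R\mu_0$ and $u=\mu_0/|\mu_0|$, then $uu^\top\by$ has risk $(u^\top\Sigma u)(u^\top\Sigma^{-1}u)/n\le\kappa_n/n$, which tends to zero when $\kappa_n=o(n)$.}
\end{remark}

\section{Bona fide estimator\label{sec:3}}

Choose orthonormal coordinates in which $\mu_0$ is a multiple of the last basis vector. The subscript $[j]$ selects the first $j$ coordinates of a vector or the leading $j\times j$ block of a matrix, and $S_{\cdot[j]}$ consists of the first $j$ columns of $S$. Let $k=n-\lceil\sqrt n\rceil$ and
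\[
m_0=0,\qquad m_j=S_{\cdot[j]}S_{[j]}^{-1}\by_{[j]},\qquad j\in\{1,\dots,k\}.
\]
Thus $\by-m_j$ is the regression estimator of $\mu$ under the hypothesis $\mu_{[j]}=0$.

In this section $c$ is replaced by $p/n$. For $\sigma\ge0$ let $\tau$ solve \eqref{tau} with $s=\sigma$, and put
\[
\lambda=\Big\{\ell(\tau)+\frac{\sigma+\tau}{L(\tau)}\Big\}^{-1},\qquad b_\sigma(t)=\lambda\,\varphi\{\max(t,\tau)\}.
\]
We estimate the signal in the first $k$ variables with the bias correction used in \cite{BOP} for $c<1$, namely
\[
\hat\sigma=\max\Big\{\frac1{n-1},\ \Big(1-\frac kn\Big)\by_{[k]}^\top S_{[k]}^{-1}\by_{[k]}-\frac kn\Big\}.
\]
The proposed estimator is
\begin{equation}\label{est}
\hm^*=\by-\sum_{j=1}^kb_{\hat\sigma}(j/n)\,(m_j-m_{j-1}).
\end{equation}
It requires one partial Cholesky factorization and the solution of one scalar equation.

\begin{theorem}\label{th2}
For every compact set $\mathcal C\subset(1,\infty)$ there are constants $C$ and $n_0$ such that, for $n\ge n_0$, $p/n\in\mathcal C$, all $\mu$ and all positive definite $\Sigma$,
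\[
R(\hm^*;\mu,\Sigma)\le\frac pn-(1-Cn^{-1/8})\Big[\frac pn-r_{p/n}\{s(\mu,\Sigma)\}\Big]<\frac pn .
\]
\end{theorem}

The error term is relative to the gain. For this reason the theorem gives both asymptotic minimaxity at every distance and exact domination of $\by$ for large $n$. The estimator depends on the order of the variables. By convexity, averaging it over rotations which fix $\mu_0$ removes this dependence and preserves the bound.

\section{Shrinkage towards a fixed point\label{sec:4}}

Suppose now that the target is the point $\mu_0$, which corresponds to $\beta=1-\alpha$. After a translation this point is the origin, and we set
\[
\mathcal R^\circ_n(\hm,s)=\sup\{R(\hm;\mu,\Sigma):\ \mu^\top\Sigma^{-1}\mu\le s,\ I\preceq\Sigma\preceq\kappa_nI\}.
\]
If $s$ is known, then $s\by/(c+s)$ attains the oracle value. The question is therefore one of adaptation. Fix $M\in(0,\infty)$. We call a function $f$ on $[0,M]$ \emph{attainable} if one sequence of estimators satisfies $\limsup_n\mathcal R_n^\circ(\hm,s)\le f(s)$ for all $s\in[0,M]$.

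The answer involves an extension of $r_c$ to two arguments. Informally, when each variable is regressed on its predecessors, the data reveal the part $\sigma$ of the signal carried by the first $n$ residuals and hide the remaining part $\nu$. For $\sigma\ge0$ and $\nu\in(0,\infty]$ with $\nu\ge(c-1)\sigma$, let $\tau$ be the unique root in $[0,1]$ of
\begin{equation}\label{tau2}
\tau(\sigma+\tau)=\sigma L(\tau)\{\ell(\tau)+(1+\sigma)/\nu\},
\end{equation}
and put
\begin{equation}\label{par}
\lambda=\Big\{\ell(\tau)+\frac{\sigma+\tau}{L(\tau)}+\frac{1+\sigma}\nu\Big\}^{-1},\qquad
\gamma=\frac{\lambda(1+\sigma)}\nu,\qquad
\Phi(\sigma,\nu)=\lambda\,\frac{c(1+\sigma)+(1-\tau)^2}{L(\tau)},
\end{equation}
as well as $b(t)=\lambda\varphi\{\max(t,\tau)\}$. For $0\le\nu\le(c-1)\sigma$ put instead
\[
b=0,\qquad \gamma=\frac{c}{c+\sigma+\nu},\qquad \Phi(\sigma,\nu)=\frac{c(\sigma+\nu)}{c+\sigma+\nu}.
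\]
The two definitions agree on their common boundary, where $\tau=1$. In both cases we write $\alpha=1-\gamma$. Note that $\Phi(\sigma,\infty)=r_c(\sigma)$.

\begin{theorem}\label{th3}
Let $p/n\to c>1$ and $\kappa_n/\sqrt n\to\infty$. A continuous nondecreasing function $f$ on $[0,M]$ is attainable if and only if
\begin{equation}\label{chord}
\pi f(s_1)+(1-\pi)f(s_2)\ \ge\ \Phi\{\sigma,\ \pi s_1+(1-\pi)s_2-\sigma\}
\end{equation}
for all $0\le\sigma\le s_1\le s_2\le M$ and $\pi\in[0,1]$. Necessity holds without continuity or monotonicity.
\end{theorem}

\begin{remark}
{\rm Suppose that $f$ is attainable and $f(s_1)=cs_1/(c+s_1)$. Taking $\sigma=s_1$ and $\pi\uparrow1$ in \eqref{chord} gives $f(s)\ge c\alpha^2+(1-\alpha)^2s$ for all $s>s_1$, with $\alpha=s_1/(c+s_1)$. So an estimator which matches the oracle at one distance guarantees no more at larger distances than the linear rule with its intensity frozen. In particular, the oracle cannot be matched at two distances.}
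\end{remark}

\begin{remark}
{\rm If the maximal risk of $\hm$ stays bounded, we may let $\pi\uparrow1$ and $(1-\pi)s_2\to\infty$ in \eqref{chord}. This gives $\limsup_n\mathcal R_n^\circ(\hm,s)\ge r_c(s)$ for every $s$. Hence \eqref{est} is also optimal for a point target, at every distance, among all estimators which dominate $\by$.}
\end{remark}

\section{Benchmark methods\label{sec:5}}

The feasible estimators in \cite{BOP,W} have the form $\hat\alpha\by+\hat\beta\mu_0$. Those in \cite{CW}, including the positive-part version, have the form $\by-\hat\phi SS^+\by$. No choice of the scalar statistics $\hat\alpha,\hat\beta,\hat\phi$ gives a uniform gain in the limit, even when the target is correct.

\begin{theorem}\label{th4}
Let $p/n\to c>1$ and $\kappa_n=\infty$. If $\hm$ has either of these two forms, then $\liminf_n\mathcal R_n(\hm,0)\ge c$.
\end{theorem}

This is a worst-case statement. For particular well-conditioned matrices $\Sigma$ these estimators may be better than \eqref{est}.

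\section{Summary\label{sec:6}}

For $c>1$ and an unrestricted covariance matrix, the oracle curve $cs/(c+s)$ has to be replaced by $r_c(s)$, and the estimator \eqref{est} attains the new curve without knowing $s$. For a point target, condition \eqref{chord} describes exactly how risk can be traded between distances. Our proofs use normality, and we have not evaluated the threshold $n_0$. Whether \eqref{est} retains its limiting performance under the moment conditions of \cite{BOP} remains open.

\section*{Appendix}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the $L^r$ norm. The phrase ``with high probability'' (w.h.p.) means with probability tending to one. We repeatedly use the following bound \cite{DS}: the singular values of an $N\times N'$ standard normal matrix, $N\ge N'$, lie within $\sqrt{N'}+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$.

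The first lemma provides the least favorable signal profile $h$. Put $B(t)=\int_t^1b$ and $\psi=Lb^2-2bB$.

\begin{lemma}\label{lem1}
Let $\nu\in(0,\infty]$ and $\nu\ge(c-1)\sigma$. Then
\begin{equation}\label{id}
c\alpha-B(0)=\Phi=\sigma\{\gamma+b(0)\}+\lambda(1+\sigma),\qquad \lambda(1+\sigma)\le1+c .
\end{equation}
There is a nonincreasing Lipschitz function $h\ge0$ on $[0,1]$, vanishing on $(\tau,1]$ and with $\int_0^1h=\sigma$, such that $Q(t)=(1+\int_0^th)/(1-t)$ satisfies
\begin{equation}\label{foc}
(Lb-B)Q'=\alpha-\gamma h+\int_0^tbQ',\qquad 0\le t<1.
\end{equation}
Moreover,
\begin{equation}\label{quad}
-\psi(0)-2\lambda(1+\sigma)\int_0^1\ell\,b'=\alpha B(0)-\gamma\sigma b(0).
\end{equation}
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem1}.}
Since $\ell'=-1/L$, we have $\int_t^1\varphi=(c-t)\ell(t)-(1-t)$. Therefore
\begin{equation}\label{free}
Lb-B=\lambda(1-t)\ell\quad\text{on }[\tau,1].
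\end{equation}
Let $\bar a=\gamma+b(0)\ge0$. With $L$ and $\ell$ evaluated at $\tau$, \eqref{tau2} and \eqref{par} give
\[
\lambda(\sigma+\tau)^2=\sigma L,\quad \alpha=\lambda\Big(\ell+\frac{\sigma+\tau}L\Big),\quad \bar a=1-\frac{\lambda(1+\sigma)}L,\quad
B(0)=\lambda\Big\{c\ell-\frac{(1-\tau)(1+c-\tau)}L\Big\}.
\]
These imply \eqref{id}, because $c(1+\sigma)+(1-\tau)^2+(1+\sigma)(\sigma-L)=(\sigma+\tau)^2$.

If $\tau=1$, then $b=0$ and $\alpha=\gamma\sigma$, and we take $h=\sigma$. If $\tau=0$, then $\sigma=0$; we take $h=0$, and \eqref{foc} holds at $t=0$.

Let $0<\tau<1$. On $[0,\tau]$ the function $D=Lb-B+\gamma(1-t)$ is affine with slope $-\bar a$, and
\[
D(\tau)=\frac{\tau(1-\tau)}{\sigma+\tau},\qquad D(0)=\frac{\tau^2(1+\sigma)}{(\sigma+\tau)^2}.
\]
Define $Q=1+t/D$ on $[0,\tau]$ and $Q=(1+\sigma)/(1-t)$ on $[\tau,1)$. On the first interval $Q'=D(0)/D^2$, so $Q$ and $Q'$ are continuous at $\tau$. Hence $h=(1-t)Q'-Q$ is continuous, vanishes from $\tau$ on, and has integral $\sigma$. On $[0,\tau)$ we have $h'=-2Q'\{D-\bar a(1-t)\}/D<0$, since the expression in braces is the constant $\lambda(1-\tau)^2/L(\tau)$. Thus $h\ge0$. On $[0,\tau]$, Eq.~\eqref{foc} is equivalent to $DQ'=1+\bar a(Q-1)$, which holds.

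For any $\tau<1$, the left side of \eqref{foc} equals $\lambda(1+\sigma)\ell/(1-t)$ on $[\tau,1)$. Its derivative is $bQ'$, so \eqref{foc} extends to this interval.

Finally, multiply \eqref{foc} by $b$ and integrate. This gives $\int_0^1\psi Q'=\alpha B(0)-\gamma\sigma b(0)$. Integration by parts, with $\psi'=2b'(Lb-B)$ and \eqref{free}, yields \eqref{quad}. \hfill$\Box$

\bigskip
The next lemma gives the lower bounds in Theorems~\ref{th1} and~\ref{th3}.

\begin{lemma}\label{lem2}
Let $\sigma,\nu_1,\nu_2,\pi_1,\pi_2\ge0$ be finite, with $\pi_1+\pi_2=1$. Assume that $\nu=\pi_1\nu_1+\pi_2\nu_2$ is positive and at least $(c-1)\sigma$. Let $q=q(n)$ be an integer with $1\le q\le(p-n)/2$ and $\kappa_n\sqrt q/n\to\infty$. For every $\varepsilon>0$ there are sequences of priors $P_1,P_2$ of the form $\Sigma=\Lambda\Lambda^\top$, $\mu=n^{-1/2}\Lambda\theta$, with $\Lambda$ lower triangular, which have the following properties.
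\begin{enumerate}
\item[(a)] Under $P_i$, $I\preceq\Sigma\preceq\kappa_nI$ w.h.p. The entries of $\theta$ are independent centered normal variables. The first $p-q$ variances are bounded and sum to at most $n\sigma$. The last $q$ equal $n\nu_i/q$.
\item[(b)] If $\Theta_1,\Theta_2$ are parameter sets with $P_i(\Theta_i)\to1$, then every sequence of estimators satisfies
\[
\liminf_n\Big(\pi_1\sup_{\Theta_1}R+\pi_2\sup_{\Theta_2}R\Big)\ge\Phi(\sigma,\nu)-\varepsilon .
\]
\end{enumerate}
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem2}.}
{\it Step 1: the priors.} Fix a small $\eta>0$, then a large integer $K$, then a large $\rho$. Put $\Delta=(1-\eta)/K$ and $t_j=j\Delta$. Divide the $p$ rows into consecutive blocks of sizes $n_1,\dots,n_{K+2}$, with $n_j=\lfloor\Delta n\rfloor$ for $j\le K$ and $n_{K+2}=q$. The subscript $F$ refers to the first $K+1$ blocks, and $<j$ to the blocks before block $j$. With $h$ from Lemma~\ref{lem1}, set
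\[
h_j=h(t_j)\ \ (j\le K),\qquad h_{K+1}=0,\qquad h_{K+2}=n\nu_i/q .
\]
Let $\rho_j=\rho^j$ for $j\le K+1$. Choose $\rho_{K+2}=\rho_*$ so that $\rho_*^2\sqrt q/n\to\infty$ and $\rho_*^2/\kappa_n\to0$. With $e=n^{-1/2}(1,\dots,1)^\top\in\mathbb R^n$, define
\begin{equation}\label{prior}
V_j=G_j+\theta_je^\top,\qquad Y_j=V_j+\rho_jA_jY_{<j}.
\end{equation}
Here $G_j$, $\theta_j$, $A_j$ have independent centered normal entries with variances $1$, $h_j$, $1/n$, respectively.

Then $Y_F=\Lambda_FV_F$, where $I-\Lambda_F^{-1}$ is strictly block lower triangular with block rows $\rho_jA_j$. So $\|\Lambda_F\|$ and $\|\Lambda_F^{-1}\|$ are bounded w.h.p., and $\E\|\Lambda_F^{-1}\|^2=O(1)$. Take as data matrix $\Lambda V$, with
\[
\Lambda=C_0\begin{pmatrix}\rho_*\Lambda_F&0\\ \rho_*A_{K+2}\Lambda_F&I\end{pmatrix}.
\]
For a large constant $C_0$ we have $\|\Lambda^{-1}\|\le1$ and $\|\Lambda\|=O(\rho_*)$ w.h.p. As $h$ is nonincreasing, (a) follows. The data differ from $Y$ by a known rescaling of rows. By invariance of the loss we may treat $Y$ as the data.

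We need two facts on singular values. For $j\le K+1$, the smallest nonzero singular value of $V_{<j}$ is w.h.p.\ of order $\sqrt n$, because $V_{<j}V_{<j}^\top\succeq G_{<j}(I-ee^\top)G_{<j}^\top$. Also,
\begin{equation}\label{smin}
V_F^\top V_F\succeq (n/C)I\quad\text{w.h.p.},
\end{equation}
with $C$ independent of $\eta,K,\rho$. Indeed, the restriction of $V_F$ to $e^\perp$ is a standard normal matrix with at least $(p+n)/2$ rows. The vector $V_Fe$ is independent of it, with variances in $[1,1+h(0)]$. So its length and its distance from the range of that restriction are both of order $\sqrt n$.

\smallskip
{\it Step 2: the posterior.} By \eqref{prior}, the posterior of $(A,\theta,G)$ given $Y$ is normal and factorizes over rows. Given $Y_{<j}$, the rows of $Y_j$ are independent $\mathcal N(0,\tilde J_j^{-1})$, where
\[
\tilde J_j=(I+h_jee^\top+\rho_j^2Y_{<j}^\top Y_{<j}/n)^{-1}.
\]
For $w\in\mathbb R^n$ write $\gamma_w=1-e^\top w$ and $w^{(j)}=w-h_j\gamma_we$. Let $y,v,a,\vartheta$ be corresponding rows of $Y_j,V_j,A_j,\theta_j$. Normal conditioning gives
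\begin{equation}\label{post}
\E(v^\top w-\vartheta\mid Y)=y^\top\tilde J_jw^{(j)},\qquad
\operatorname{var}(v^\top w-\vartheta\mid Y)=|w|^2+h_j\gamma_w^2-w^{(j)\top}\tilde J_jw^{(j)}.
\end{equation}
By \eqref{smin}, $\|\tilde J_{K+2}\|=O_P(\rho_*^{-2})$. The law of $Y_F$ is the same under both priors. Given $Y_F$, the Kullback--Leibler divergence between the two laws of $Y_{K+2}$ is $O_P\{q(n/q)^2\rho_*^{-4}\}=o_P(1)$. Hence the total variation distance between the two laws of $Y$ tends to zero.

\smallskip
{\it Step 3: reduction to weights.} Let $\delta=\sqrt n\,\hm$ be any action, and write $\delta_F=Y_Fw+z$ with $Y_F^\top z=0$. Then $n\mathcal L$ is the squared length of a standardized error vector. Its first $p-q$ entries are $V_Fw-\theta_F+\Lambda_F^{-1}z$. An entry in the last block has the form
\[
(\text{a function of }Y)+(v^\top w-\vartheta)-\rho_*a^\top z .
\]
Given $Y$, the variable $a^\top z$ is $\mathcal N(0,|z|^2/n)$ and independent of the middle term. Moreover, $|w^{(j)}|^2\le(1+h_j)(|w|^2+h_j\gamma_w^2)$ and $(1+h_{K+2})\|\tilde J_{K+2}\|=o_P(1)$. By \eqref{post}, the last block contributes at least
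\[
\{1-o_P(1)\}(q|w|^2+n\nu_i\gamma_w^2)+q\rho_*^2|z|^2/n
\]
to $n\E_i(\mathcal L\mid Y)$. For the other entries use $|x+x'|^2\ge(1-\epsilon_n)|x|^2-|x'|^2/\epsilon_n$ with $\epsilon_n=(q\rho_*^2/n)^{-1/2}\to0$. Since $\E(\|\Lambda_F^{-1}\|^2\mid Y)=O_P(1)$, the terms in $z$ have a nonnegative sum w.h.p. Thus, uniformly over actions,
\begin{equation}\label{red}
\E_i(\mathcal L\mid Y)\ge\{1-o_P(1)\}\mathcal Q_i(w),\qquad
\mathcal Q_i(w)=\frac1n\E(|V_Fw-\theta_F|^2\mid Y_F)+\frac qn|w|^2+\nu_i\gamma_w^2 .
\end{equation}
Put $\mathcal Q=\pi_1\mathcal Q_1+\pi_2\mathcal Q_2$ and $s_n=\nu+\sum_{j\le K}n_jh_j/n$. By \eqref{post},
\begin{equation}\label{Qform}
\mathcal Q(w)=\frac pn|w|^2+s_n\gamma_w^2+\sum_{j\le K+1}w^{(j)\top}\tilde N_jw^{(j)},\qquad
\tilde N_j=\frac1n(\tilde J_jY_j^\top Y_j\tilde J_j-n_j\tilde J_j).
\end{equation}
By \eqref{smin}, the Hessian of $\mathcal Q$ is w.h.p.\ bounded below by a positive constant independent of $\eta,K,\rho$. It remains to find an approximate stationary point.

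\smallskip
{\it Step 4: large $\rho$.} For $0\le j\le K$ let $\mathcal K_j$ be the common kernel of $V_1,\dots,V_j$, which is also that of $Y_1,\dots,Y_j$. Let $w_j$ be the shortest vector in $\mathcal K_j$ with $e^\top w_j=1$, so that $w_0=e$. Put $Q_j=|w_j|^2$, and let $\Pi_j$ be the projector onto $\mathcal K_j\cap e^\perp$. The inverse of the compression of $\Omega=I+h_jee^\top$ to $\mathcal K_{j-1}$, extended by zero, is
\[
J_j=\Pi_{j-1}+w_{j-1}w_{j-1}^\top/(Q_{j-1}+h_j),\qquad j\le K+1 .
\]
In this step the bounds hold w.h.p., with $C$ depending on $\eta$ and $K$ but not on $\rho$. The leading block of $\Lambda_F^{-1}$ which maps $Y_{<j}$ to $V_{<j}$ has norm at most $C\rho^{j-1}$. So the nonzero eigenvalues of $\Xi=\rho_j^2\Omega^{-1/2}Y_{<j}^\top Y_{<j}\Omega^{-1/2}/n$ exceed $\rho^2/C$. Now $\Omega^{1/2}\tilde J_j\Omega^{1/2}=(I+\Xi)^{-1}$, while $\Omega^{1/2}J_j\Omega^{1/2}$ is the projector onto the kernel of $\Xi$. Hence $\|\tilde J_j-J_j\|\le C/\rho^2$.

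Furthermore, $Y_jJ_j=V_jJ_j$. Since $J_j\tilde J_j^{-1}J_j=J_j$, the rows of $Y_j(\tilde J_j-J_j)$ are independent $\mathcal N(0,\tilde J_j-J_j)$ given $Y_{<j}$. Therefore
\begin{equation}\label{N}
\|\tilde N_j-N_j\|\le C/\rho,\qquad N_j=n^{-1}(J_jV_j^\top V_jJ_j-n_jJ_j).
\end{equation}

\smallskip
{\it Step 5: small $\Delta$.} The $O$-terms in $\Delta$ below hold w.h.p., with constants depending on $\eta$ but not on $K$ or $\rho$. For $j\le K$ put $x_j=V_jw_{j-1}$ and $W_j=V_j\Pi_{j-1}$. Given the earlier blocks, $x_j\sim\mathcal N\{0,(Q_{j-1}+h_j)I\}$, and $W_j$ is standard normal on a space of dimension $n(1-t_{j-1})+o(n)$. Hence
\[
|x_j|^2/n=\Delta(Q_{j-1}+h_j)+o_P(1),\qquad \|W_jW_j^\top/n-(1-t_j)I\|=O(\sqrt\Delta).
\]
The increment $u_j=w_j-w_{j-1}$ equals $-W_j^\top(W_jW_j^\top)^{-1}x_j$. The row spaces of the $W_j$ are orthogonal to each other and to $e$. Thus
\[
Q_j-Q_{j-1}=|u_j|^2=\Delta\,\frac{Q_{j-1}+h_j}{1-t_j}\{1+O(\sqrt\Delta)\}.
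\]
This is a perturbed Euler scheme for $Q'=(Q+h)/(1-t)$, so $Q_j=Q(t_j)+O(\sqrt\Delta)$. Also, $W_j^\top x_j/n=-(1-t_j)u_j+d_j$, where $d_j$ lies in the row space of $W_j$ and $|d_j|=O(\Delta)$.

From now on let $b_j=b(t_j)$ and $w=\alpha e+\sum_{j\le K}b_ju_j$, so that $\gamma_w=\gamma$. For $j\le K$,
\[
J_jw^{(j)}=\xi_jw_{j-1}+\sum_{l\ge j}b_lu_l,\qquad
\xi_j=\frac{\alpha-\gamma h_j+\sum_{l<j}b_l|u_l|^2}{Q_{j-1}+h_j}.
\]
By \eqref{foc}, $(1-t_j)\xi_j=(Lb-B)(t_j)+O(\sqrt\Delta)$. As $V_ju_j=-x_j$ and $V_ju_l=0$ for $l>j$, we have $V_jJ_jw^{(j)}=(\xi_j-b_j)x_j$. It follows that
\begin{equation}\label{Nw}
N_jw^{(j)}=(b_j-\xi_j)\{(1-t_j)u_j-d_j\}-\Delta b_jw_{j-1}-\Delta\sum_{l\ge j}b_lu_l+o_P(1).
\end{equation}
The terms in $d_j$ are mutually orthogonal, so their sum is $O(\sqrt\Delta)$.

For $j=K+1$, the matrix $J_j$ is a projector, $N_j=N_jJ_j$, and $\|N_j\|$ is w.h.p.\ bounded uniformly in $\eta$. Since $bQ'$ is bounded on $[0,1)$, both $|w|$ and $w_K^\top w$ are bounded uniformly in $\eta$ once $\Delta$ is small. As $Q(1-\eta)\ge1/\eta$, we get $|J_{K+1}w|=|w_K^\top w|/\sqrt{Q_K}\le C\sqrt\eta$. Hence $|N_{K+1}w|\le C\sqrt\eta$.

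By \eqref{Qform}, half the gradient of $\mathcal Q$ at $w$ is
\[
\zeta=\frac pnw-s_n\gamma e+\sum_{j\le K+1}(I+h_jee^\top)\tilde N_jw^{(j)}.
\]
Insert \eqref{N} and \eqref{Nw}. Apart from the errors already bounded, the coefficient of $u_l$ is
\[
cb_l+(1-t_l)(b_l-\xi_l)-\Delta\sum_{j>l}b_j-t_lb_l=B(1-\eta)+O(\sqrt\Delta),
\]
and $B(1-\eta)\sqrt{Q_K}\le C\sqrt\eta$. The coefficient of $e$ is $c\alpha-\gamma s_n-\Delta\sum_j(1+h_j)b_j$. It is within $C(\eta+\Delta)$ of
\[
c\alpha-\gamma(\sigma+\nu)-B(0)-\sigma b(0),
\]
which vanishes by \eqref{id}. Thus $|\zeta|\le\epsilon':=C\sqrt\eta+C(\eta)\sqrt\Delta+C(\eta,K)/\rho$ w.h.p. Moreover, \eqref{Qform} and \eqref{Nw} give
\[
\mathcal Q(w)=\zeta^\top(w-e)+\frac pn\alpha+\sum_{j\le K+1}e^\top\tilde N_jw^{(j)}=c\alpha-B(0)+O(\epsilon')=\Phi+O(\epsilon').
\]
The Hessian bound gives $\min\mathcal Q\ge\mathcal Q(w)-C|\zeta|^2$. Choosing $\eta$, $K$, $\rho$ in this order, we obtain $\min\mathcal Q\ge\Phi-\varepsilon/2$ w.h.p.

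\smallskip
{\it Step 6: restriction to $\Theta_i$.} The standardized error is affine in $(A,\theta)$, so it is normal given $Y$. Hence $\E_i(\mathcal L^2\mid Y)\le3\E_i(\mathcal L\mid Y)^2$, and the Cauchy--Schwarz inequality gives
\[
X_i:=\E_i(\mathcal L\mathbf 1_{\Theta_i}\mid Y)\ge\big[1-\{3P_i(\Theta_i^c\mid Y)\}^{1/2}\big]\E_i(\mathcal L\mid Y).
\]
By Steps 2, 3 and 5, $\pi_1X_1+\pi_2X_2\ge\Phi-\varepsilon$ on a set of data whose probability tends to one under both priors. Integrate this inequality against the minimum of the two laws of $Y$, whose mass tends to one. Since $X_i\ge0$ and $\E_iX_i\le\sup_{\Theta_i}R$, (b) follows. \hfill$\Box$

\bigskip
\noindent{\it Proof of Theorem~\ref{th1}.}
The upper bound follows from Theorem~\ref{th2}, which is proved independently below. For the lower bound use the coordinates of Section~\ref{sec:3}. A lower triangular $\Lambda$ preserves the line $\mathbb R\mu_0$. Hence $ns(\mu,\Sigma)$ is the sum of squares of the first $p-1$ entries of $\theta$.

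Apply Lemma~\ref{lem2} with $q=1$, $\sigma=xs$ for some $x\in(0,1)$, and a large $\nu_1=\nu_2=\nu$. By (a), the set defining $\mathcal R_n(\hm,s)$ has prior probability tending to one. By (b), the lower limit of the minimax risk is at least $\Phi(xs,\nu)$. The root of \eqref{tau2} is continuous in $(\sigma,1/\nu)$. Letting $x\uparrow1$ and $\nu\to\infty$ gives $r_c(s)$. \hfill$\Box$

\bigskip
For the upper bounds we first consider nonrandom weights. With $\alpha$ and $b$ as in Section~\ref{sec:4}, put
\[
\hm_{\sigma,\nu}=\alpha\by-\sum_{j=1}^kb(j/n)(m_j-m_{j-1}),\qquad \Gamma_{\sigma,\nu}(s)=\Phi(\sigma,\nu)+\gamma^2(s-\sigma-\nu),
\]
and $\Gamma_{\sigma,\infty}(s)=r_c(\sigma)$. In Lemma~\ref{lem3} and in the proof of Theorem~\ref{th2}, $c=p/n\in\mathcal C$, and constants depend only on $\mathcal C$.

\begin{lemma}\label{lem3}
If $\mu_{[k]}^\top\Sigma_{[k]}^{-1}\mu_{[k]}\le\sigma$ and $n$ is large, then
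$R(\hm_{\sigma,\nu};\mu,\Sigma)\le\Gamma_{\sigma,\nu}(\mu^\top\Sigma^{-1}\mu)+Cn^{-1/2}/(1+\sigma)$.
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem3}.}
The case $\nu\le(c-1)\sigma$, where $b=0$, is immediate. In the other case, note that the $m_j$ are equivariant under lower triangular maps. So we may assume that $\Sigma=I$. Let $X=\sqrt n\,\by\sim\mathcal N(\theta,I)$. Let $T$ consist of the first $k$ columns of the Cholesky factor of $nS$, and put $U=T_{[k]}^{-1}X_{[k]}$. Write $t_j=j/n$ and $b_j=b(t_j)$ for $j\le k$, and $b_j=0$ for $j>k$. Then
\[
\sqrt n\,\hm_{\sigma,\nu}=\alpha X-Z,\qquad Z=T\operatorname{diag}(b_1,\dots,b_k)U .
\]
By Bartlett's decomposition \cite{M}, $T_{jj}^2\sim\chi^2_{n-j}$ and $T_{ij}\sim\mathcal N(0,1)$ for $i>j$, all independent of each other and of $X$. From $X_i=\sum_{j\le i}T_{ij}U_j$ for $i\le k$ we get, for every $i\le p$,
\[
Z_i=b_iX_i+\sum_{j<i,\ j\le k}(b_j-b_i)T_{ij}U_j ,
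\]
where the $U_j$ in the sum are independent of $X_i$ and of row $i$ of $T$. Consequently,
\begin{equation}\label{risk}
nR=p\alpha^2+\gamma^2|\theta|^2-2\alpha\sum_jb_j+2\gamma\sum_jb_j\theta_j^2+\E|Z|^2 .
\end{equation}

Put $Q_j=1+U_1^2+\dots+U_j^2$ and $\bar Q_j=\E Q_j$. Then $\E U_j^2=(\bar Q_{j-1}+\theta_j^2)/(n-j-2)$, whence
\[
\bar Q_j=\frac{n-2+|\theta_{[j]}|^2}{n-j-2}\le\frac{n(1+\sigma)}{n-j-2}.
\]
Let $L_j=p+n-2-2j$, $B_j=\sum_{i>j}b_i$ and $\psi_j=L_jb_j^2-2b_jB_j$. Expanding the squares and summing by parts gives
\[
\E|Z|^2=\sum_{j\le k}(\bar Q_j-\bar Q_{j-1})\psi_j=-\psi_1+\sum_{j\le k}\bar Q_j(b_j-b_{j+1})\{L_j(b_j+b_{j+1})-2B_j\}.
\]
Each coefficient of $\bar Q_j$ is nonnegative, because the $b_j$ are nonincreasing, $B_j\le(k-j)b_{j+1}$ and $L_j\ge k-j$. So we may insert the bound on $\bar Q_j$.

A term vanishes unless $t_j>\tau-1/n$ or $j=k$. In both cases the expression in braces is $2\lambda(n-j)\ell(t_j)+O(\lambda)$, by \eqref{free} and $b_k=O(\lambda/n)$. As $n-j\ge\sqrt n$, it follows that
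\[
\frac1n\E|Z|^2\le-\psi(0)-2\lambda(1+\sigma)\int_0^1\ell\,b'+O\{(1+\sigma)\lambda^2n^{-1/2}\}.
\]
Insert this in \eqref{risk}, and use \eqref{quad}, $\sum_jb_j=nB(0)+O(\lambda)$ and $\sum_jb_j\theta_j^2\le n\sigma b(0)$. Since $\lambda(1+\sigma)\le1+c$,
\[
R\le\alpha\{c\alpha-B(0)\}+\gamma\sigma b(0)+\gamma^2|\theta|^2/n+Cn^{-1/2}/(1+\sigma).
\]
By \eqref{id} this is the asserted bound. \hfill$\Box$

\bigskip
\noindent{\it Proof of Theorem~\ref{th2}.}
Keep the notation of the last proof, with $\nu=\infty$ and $\sigma=|\theta_{[k]}|^2/n\le s(\mu,\Sigma)$. Put $\omega=1/(1+\sigma)$ and $\hat\omega=1/(1+\hat\sigma)$.

We first study the dependence of the weights on $\omega$. The function $H(\tau)=L(\tau)\ell(\tau)-\tau$ has derivative $-2\ell-2$ and a unique zero $\tau_\infty\in(0,1)$. Eq.~\eqref{tau} reads $\tau^2=\sigma H$. So $\tau$ increases with $\sigma$ from $0$ to $\tau_\infty$, and
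\[
\omega=\frac H{H+\tau^2},\quad \lambda=\frac H{L\ell^2},\quad
\frac{d\omega}{d\tau}=-\frac{\tau(2H-\tau H')}{(H+\tau^2)^2},\quad
\frac{d\lambda}{d\tau}=\frac{\tau(L\ell^2)'}{(L\ell^2)^2}\le0 .
\]
Hence $c-r_c(\sigma)=B(0)=\lambda\int_0^1\varphi\{\max(t,\tau)\}dt$ is continuous, nonincreasing in $\sigma$ and of exact order $\omega$. Also, $|d\omega/d\tau|\asymp\tau\asymp(1-\omega)^{1/2}$ and $|\partial b/\partial\tau|\le C(1-t)$. Therefore, almost everywhere,
\begin{equation}\label{lip}
|\partial b(t)/\partial\omega|\le C(1-t)(1-\omega)^{-1/2}.
\end{equation}
Integrate, treating $\omega\le1/2$ and $\omega>1/2$ separately. For $\hat b=b_{\hat\sigma}$ this gives
\[
\mathcal D:=\sup_{t<1}\frac{|\hat b(t)-b(t)|}{1-t}\le C\{|\hat\omega-\omega|+(\omega|\hat\omega-\omega|)^{1/2}\}.
\]

Next, $Q_j=1+\by_{[j]}^\top S_{[j]}^{-1}\by_{[j]}$ is distributed as $1+|X_{[j]}|^2/\chi^2_{n-j}$, with an independent denominator \cite{M}. Thus $(1-t_j)Q_j$ is the ratio of a noncentral $\chi^2_n(|\theta_{[j]}|^2)/n$ variable to a $\chi^2_{n-j}/(n-j)$ variable. The variable $\omega\chi_n^2(n\sigma)/n$ is $1+O(n^{-1/2})$ in every $L^r$, uniformly in $\sigma$. Its negative moments are at most those of $\chi^2_n/n$, because for $u\ge0$
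\[
\E e^{-u\chi^2_n(n\sigma)}=(1+2u)^{-n/2}e^{-n\sigma u/(1+2u)}\le\{1+2u(1+\sigma)\}^{-n/2}.
\]
Since $\hat\omega=\min[1-1/n,\{(1-t_k)Q_k\}^{-1}]$ and $n-k\ge\sqrt n$, we obtain
\begin{equation}\label{cons}
\|\hat\omega/\omega-1\|_8\le Cn^{-1/4},\qquad \|\mathcal D\|_8\le C\omega n^{-1/8}.
\end{equation}
In the same way, for fixed $r$ and large $n$,
\begin{equation}\label{mom}
\Big\|\sum_{j\le k}(1-t_j)^2U_j^2\Big\|_r\le\Big\|(1-t_k)^2Q_k+\frac2n\sum_{j<k}(1-t_j)Q_j\Big\|_r\le\frac{C_r}\omega .
\end{equation}
Also, $\|T\|=O(\sqrt n)$ in every $L^r$, because $TT^\top\preceq nS$.

Write $\sqrt n\,\hm^*=X-\hat Z$. H\"older's inequality gives $\E|\hat Z-Z|^2\le Cn^{3/4}\omega$ and $\E|Z|^2\le Cn\omega$. Hence $\E|\hat Z|^2\le\E|Z|^2+Cn^{7/8}\omega$. For fixed $T$ the map $X\mapsto\hat Z$ is Lipschitz, so Stein's identity \cite{S} gives
\[
\E(X-\theta)^\top\hat Z=\E\sum_{j\le k}\hat b(t_j)+2\E\sum_{j\le k}U_j^2\,\frac{\partial\hat b(t_j)}{\partial Q_k}.
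\]
The first term is $\sum_jb_j+O(n^{7/8}\omega)$. The second is $O(\sqrt n\,\omega)$, by \eqref{lip}, $1-\hat\omega\ge1/n$ and $|\partial\hat\omega/\partial Q_k|\le\hat\omega/Q_k$. Comparing with \eqref{risk} and applying Lemma~\ref{lem3}, we find
\[
R(\hm^*;\mu,\Sigma)\le r_c(\sigma)+C\omega n^{-1/8}\le c-(1-C'n^{-1/8})\{c-r_c(\sigma)\}.
\]
The monotonicity of $r_c$ completes the proof. \hfill$\Box$

\bigskip
\noindent{\it Proof of Theorem~\ref{th3}.}
{\it Necessity.} Let $\bar s=\pi s_1+(1-\pi)s_2$, which we may assume to be positive. Replacing $\sigma$ by $\min(\sigma,\bar s/c)$ does not change the right side of \eqref{chord}. So we may assume that $\bar s-\sigma\ge(c-1)\sigma$. For $x\in(0,1)$ apply Lemma~\ref{lem2} with $x\sigma$ in place of $\sigma$, $\nu_i=x(s_i-\sigma)$, $\pi_1=\pi$ and $q=\lfloor(p-n)/2\rfloor$. Under $P_i$ we have $\mu^\top\Sigma^{-1}\mu=|\theta|^2/n\le s_i$ w.h.p. Hence the left side of \eqref{chord} is at least $\Phi\{x\sigma,x(\bar s-\sigma)\}$. Let $x\uparrow1$.

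{\it Sufficiency.} We claim that for each $\sigma\in[0,M]$ there is $\nu\in[0,M-\sigma]$ such that
\begin{equation}\label{line}
\Gamma_{\sigma,\nu}\le f\quad\text{on }[\sigma,M].
\end{equation}
Let $\mathcal A_-$ be the set of $\nu\in[0,M-\sigma]$ for which $\Gamma_{\sigma,\nu}>f$ somewhere in $[\sigma,\sigma+\nu)$. Define $\mathcal A_+$ in the same way with $(\sigma+\nu,M]$. Both sets are relatively open, since $\Phi$ and $\gamma$ are continuous in $\nu$. They are disjoint: otherwise a chord of $f$ would pass strictly below $\Gamma_{\sigma,\nu}(\sigma+\nu)=\Phi(\sigma,\nu)$, contrary to \eqref{chord}. As $0\notin\mathcal A_-$ and $M-\sigma\notin\mathcal A_+$, connectedness gives a point $\nu$ in neither set. At $\sigma+\nu$ itself, \eqref{line} is \eqref{chord} with $s_1=s_2$. This proves the claim.

Fix an integer $N\ge2$, and let $\epsilon=M/N$ and $\sigma_i=i\epsilon$. For $i\in\{1,\dots,N\}$ let $\hm_i=\hm_{\sigma_i,\nu}$, with $\nu$ chosen as in \eqref{line}. Let $\chi_i$ be the hat function on this grid with peak at $\sigma_{i-1}$, modified so that $\chi_N=1$ on $[\sigma_{N-1},\infty)$. Put $\hm=\sum_i\chi_i(\hat\sigma)\hm_i$.

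Consider parameters with $s=\mu^\top\Sigma^{-1}\mu\le M$, and let $\sigma=\mu_{[k]}^\top\Sigma_{[k]}^{-1}\mu_{[k]}\le s$. By \eqref{cons}, $\hat\sigma-\sigma\to0$ in probability, uniformly. By \eqref{mom}, the losses of the $\hm_i$ have bounded second moments. So $\chi_i(\hat\sigma)$ may be replaced by $\chi_i(\sigma)$ at a uniform cost $o(1)$ in risk. If $\chi_i(\sigma)>0$, then $\sigma\le\sigma_i\le\sigma+2\epsilon$. Convexity of the loss, Lemma~\ref{lem3}, continuity of $\Gamma$ in $c$, and \eqref{line} now give
\[
R(\hm;\mu,\Sigma)\le\max_{i:\,\chi_i(\sigma)>0}f\{\max(s,\sigma_i)\}+o(1)\le f\{\min(s+2\epsilon,M)\}+o(1).
\]
Letting $N$ tend to infinity slowly with $n$ shows that $f$ is attainable. \hfill$\Box$

\bigskip
\noindent{\it Proof of Theorem~\ref{th4}.}
For $\hm=\hat\alpha\by+\hat\beta\mu_0$ use the prior from the proof of Theorem~\ref{th1} with $s=0$. In \eqref{red} we then have $w=\hat\alpha e$, and
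\[
\mathcal Q(w)=\{c+o_P(1)\}\hat\alpha^2+\nu(1-\hat\alpha)^2\ge c\nu/(c+\nu)-o_P(1).
\]
Step 6 of the proof of Lemma~\ref{lem2} gives $\liminf_n\mathcal R_n(\hm,0)\ge c\nu/(c+\nu)$. Let $\nu\to\infty$.

For $\hm=\by-\hat\phi SS^+\by$ take $\mu=0$ and $\Sigma=\operatorname{diag}(\kappa I_{n-1},I_{p-n+1})$. Write $\sqrt n\,\by=\Sigma^{1/2}x$ and $nS=\Sigma^{1/2}GG^\top\Sigma^{1/2}$. Here $x$ and the $p\times(n-1)$ matrix $G$ are independent and standard normal, and we partition their rows like $\Sigma$. Minimizing over $\hat\phi$ gives
\[
n\mathcal L\ge|x|^2-(x^\top v)^2/|v|^2,\qquad v=G(G^\top\Sigma G)^{-1}G^\top\Sigma x .
\]
As $\kappa\to\infty$, $v$ converges to the vector with blocks $x_1$ and $v_2=G_2G_1^{-1}x_1$. Given $x_1$, the variable $|v_2|^2$ is distributed as $|x_1|^2\chi^2_{p-n+1}/\chi_1^2$, with independent factors. Integrating first over $x_2$, we get in the limit
\[
\E\frac{(x^\top v)^2}{|v|^2}\le1+\E\frac{|x_1|^4}{|v_2|^2}=1+\frac{n-1}{p-n-1}.
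\]
By dominated convergence, $\mathcal R_n(\hm,0)\ge p/n-O(1/n)$. \hfill$\Box$

\end{document}
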